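# The reflective universal inductor: a short existence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent that belongs to the world it predicts needs hypotheses in which its own predictor is consulted. Meulemans et al. (2025) supply them through the reflective universal inductor, a universal mixture over machines that may query that same mixture. Their central theorem says that this object exists. We prove the theorem in full, using only bounded convergence and Brouwer's theorem. The key observation is that, once its coins are fixed, each machine prints a given string with a probability that is a polynomial in the oracle. We also show that the theorem implies Brouwer's, and that a larger query language lets one oracle serve all lower semicomputable priors and support exact planning.

**Contents.** 1 Introduction · 2 Background · 3 The reflective universal inductor · 4 Embedded AIXI agents · 5 Discussion · A Proofs

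## 1. Introduction

Bayesian learners come to predict one another correctly when each gives positive prior weight to the process that actually generates its data (Blackwell and Dubins, 1962; Kalai and Lehrer, 1993). This *grain of truth* is hard to arrange for an embedded agent. The process contains the agent, the agent consults its predictor, and the predictor is an average over processes.

Meulemans et al. (2025) close this circle with the *reflective universal inductor* (RUI). Their hypotheses are randomized machines that announce a query budget before each output bit, and an oracle tells these machines about the mixture of all of them. The existence of such an oracle is their Theorem 5.16. We take it as the main theorem of their paper, since it is the foundation of their new solution to the embedded grain-of-truth problem.

The only proof we know is theirs (Appendix C.12). It applies the set-valued fixed-point theorem of Fan (1952) to pairs consisting of an oracle and a predictor. Most of the effort goes into showing that output probabilities depend continuously on the oracle. For this, an infinite computation tree is truncated twice for each output bit, its leaves are compared with those under a uniformly random oracle, and the errors are carried from one bit to the next.

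We average in a different order. The tree has infinitely many leaves only because it branches on coins as well as on oracle answers. If we fix the coins first, finitely many answer sequences remain, and the output probability is a polynomial. Averaging over coins and machines then preserves continuity, with no estimates needed. One explicit single-valued map finishes the proof.

Several earlier ideas enter. Fallenstein et al. (2015) introduced reflective oracles and the method of obtaining them from Fan's theorem, which Wyeth et al. (2025) extend to larger alphabets. Later work on reflective prediction builds on that existence result (Leike et al., 2016; Kusum, 2026). Closest to our argument is Theorem 5.1 of Fallenstein et al. (2015). It writes output probabilities as polynomials for a finite, closed set of queries with a uniform bound on the number of calls. The machines considered here satisfy neither restriction. Treating a randomized algorithm as a mixture of deterministic ones is standard (Yao, 1977). Our fixed-point map is the one used for market prices by Garrabrant et al. (2016, Lemma 5.1.1). What we add is the observation that fixing the coins makes these tools sufficient for the RUI.

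> **Box 1.1: Summary of contributions**
>
> 1. We give a **short proof that the RUI exists** for every universal prior (Theorem 3.2). The whole proof is in Sections 3.1–3.3.
> 2. We show that **neither Brouwer's theorem nor the query budget can be dispensed with** (Section 3.4).
> 3. We rederive the **grain-of-truth property** for approximate planners, and obtain **one oracle for many priors and exact planning** (Section 4).

## 2. Background

### 2.1. Oracles and machines

Let $\mathcal B=\{0,1\}$. We write $\varepsilon$ for the empty string and $l(h)$ for the length of $h\in\mathcal B^*$. The definitions below are those of Meulemans et al. (2025, Section 5.1).

**Definition 2.1 (Probabilistic oracle).** An *oracle* is a map $\tau:\mathcal B^*\to[0,1]$. A call with query $x$ returns $1$ with probability $\tau(x)$ and $0$ otherwise, using fresh randomness.

**Definition 2.2 (rAPOM).** A *restricted abstract probabilistic oracle machine* is a Turing machine with a tape of independent fair coins, an oracle instruction and an append-only output tape. It runs in *stages*. In each stage it

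1. computes a *budget* $N\in\mathbb N$ without calling the oracle,
2. performs a computation with at most $N$ oracle calls, and
3. prints one bit.

This format is enforced syntactically, so it holds for all coins and all answers. The budget may depend on the coins and on earlier answers, and a stage may fail to finish.

Let $\mathcal M$ be the countable set of rAPOMs. The *universe* $\lambda_M^\tau(h)$ is the probability that $M$, run with oracle $\tau$ on an all-zero input, prints a sequence beginning with $h$.

### 2.2. Universal mixtures

**Definition 2.3 (Universal mixture).** A *universal prior* is a family of weights $w_M>0$ with $\sum_{M\in\mathcal M}w_M\le1$. Its mixture and predictions are

$$\rho^w_\tau(h):=\sum_{M\in\mathcal M}w_M\,\lambda_M^\tau(h),\qquad \rho^w_\tau(u\mid h):=\frac{\rho^w_\tau(hu)}{\rho^w_\tau(h)}.$$

The denominator is positive for every $\tau$, because some machine prints $h$ without calling the oracle.

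### 2.3. Fixed points

For a countable set $X$, convergence in $[0,1]^X$ means pointwise convergence. This topology is metrizable, and by the diagonal argument every sequence has a convergent subsequence.

**Theorem 2.4 (Brouwer, 1911).** *Every continuous map $[0,1]^d\to[0,1]^d$, with $d$ finite, has a fixed point.*

## 3. The reflective universal inductor

Fix an injective encoding $\langle b,p,h\rangle\in\mathcal B^*$ of the triples $(b,p,h)\in\mathcal B\times(\mathbb Q\cap[0,1])\times\mathcal B^*$.

**Definition 3.1 (RUI-oracle).** An oracle $\tau$ is a *$w$-RUI-oracle* if, for all triples $(b,p,h)$,

$$\rho^w_\tau(b\mid h)>p\ \Rightarrow\ \tau(\langle b,p,h\rangle)=1,\qquad \rho^w_\tau(b\mid h)<p\ \Rightarrow\ \tau(\langle b,p,h\rangle)=0.$$

The mixture $\rho^w_\tau$ is then called a *reflective universal inductor*.

**Theorem 3.2 (Existence; Meulemans et al., 2025, Theorem 5.16).** *Every universal prior $w$ has a $w$-RUI-oracle. In particular, this holds for every lower semicomputable universal prior, including the Solomonoff prior $w_M=2^{-K(\langle M\rangle)}$.*

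### 3.1. Fixing the coins

**Lemma 3.3 (Continuity).** *For every $h$, the map $\tau\mapsto\rho^w_\tau(h)$ is continuous.*

*Proof.* Fix a machine $M$ and the contents $\omega$ of its coin tape. The run now depends only on the oracle's answers. Call $y\in\mathcal B^*$ a *transcript* if, for some way of answering, $y$ lists all answers received during the first $l(h)$ stages, whether or not these stages finish.

There are finitely many transcripts, by induction on the number of stages. Indeed, given the earlier answers, the next stage either makes no call, or fixes a budget $N$ before its first call and adds at most $N$ answers.

A transcript $y$ determines the queries $x_1^y,\dots,x^y_{l(y)}$ that were asked, and whether $h$ is printed. The run has exactly one transcript, and this is $y$ precisely when its first $l(y)$ answers are those in $y$. Given $\omega$, the probability of printing $h$ is therefore

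$$P_{M,\omega}(\tau)=\sum_{y\text{ printing }h}\ \ \prod_{j:\,y_j=1}\tau(x^y_j)\prod_{j:\,y_j=0}\bigl(1-\tau(x^y_j)\bigr).$$

This is a polynomial in finitely many coordinates of $\tau$, with values in $[0,1]$. It is measurable in $\omega$, since a run that prints $h$ has read only finitely many coins by then. Finally,

$$\rho^w_\tau(h)=\sum_M w_M\,\mathbb E_\omega\bigl[P_{M,\omega}(\tau)\bigr]$$

is an integral over $(M,\omega)$ against a finite measure that does not depend on $\tau$. If $\tau_n\to\tau$, bounded convergence gives $\rho^w_{\tau_n}(h)\to\rho^w_\tau(h)$. ∎

### 3.2. A clipped fixed point

**Lemma 3.4 (Consistent signs).** *Let $X$ be countable, and let $g_x:[0,1]^X\to\mathbb R$ be continuous for each $x\in X$. Then some $\tau\in[0,1]^X$ satisfies, for all $x$,*

$$g_x(\tau)>0\ \Rightarrow\ \tau(x)=1,\qquad g_x(\tau)<0\ \Rightarrow\ \tau(x)=0.$$

*Proof.* Define a continuous self-map of $[0,1]^X$ by

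$$F(\tau)(x):=\min\bigl\{1,\ \max\{0,\ \tau(x)+g_x(\tau)\}\bigr\}.$$

If $g_x(\tau)>0$ and $\tau(x)<1$, then $F$ strictly raises coordinate $x$. If $g_x(\tau)<0$ and $\tau(x)>0$, then $F$ strictly lowers it. So any fixed point of $F$ will do.

A fixed point exists by the usual passage from Brouwer's theorem to the Hilbert cube. Enumerate $X$, and apply Theorem 2.4 to the first $n$ coordinates of $F$, holding the other arguments at $0$. This gives $\tau_n$ that agrees with $F(\tau_n)$ in its first $n$ coordinates. By continuity, the limit of any convergent subsequence of $(\tau_n)$ is fixed by $F$. ∎

### 3.3. Proof of Theorem 3.2

For $x=\langle b,p,h\rangle$, put

$$g_x(\tau):=\frac{\rho^w_\tau(hb)}{\rho^w_\tau(h)}-p,$$

and put $g_x:=0$ if $x$ encodes no triple. The denominator never vanishes, so each $g_x$ is continuous by Lemma 3.3. The conclusion of Lemma 3.4 is then exactly Definition 3.1. ∎

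**Remark 3.5 (Reading the inductor).** When a RUI-oracle is asked $\langle b,p,h\rangle$, the answer $1$ certifies $\rho^w_\tau(b\mid h)\ge p$, and the answer $0$ certifies $\rho^w_\tau(b\mid h)\le p$. As in Meulemans et al. (2025), $m$ steps of bisection therefore return a multiple of $2^{-m}$ in $[0,1]$ within $2^{-m}$ of $\rho^w_\tau(b\mid h)$.

### 3.4. Both ingredients are needed

One might hope to avoid topology altogether. However, any proof of Theorem 3.2 yields a proof of Brouwer's theorem. This parallels the way Fallenstein et al. (2015) obtain Nash equilibria from reflective oracles.

**Proposition 3.6.** *Brouwer's theorem follows from Theorem 3.2 for computable priors, using only uniform continuity and compactness.*

*Proof.* See Appendix A.1. ∎

Meulemans et al. (2025) show that continuity can fail without budgets. The following variant of the liar machine shows that existence can fail too.

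**Example 3.7 (No budgets, no inductor).** Admit all oracle machines to the mixture, and let $x=\langle1,\frac12,\varepsilon\rangle$. Give weight at least $\frac34$ to the machine that repeats the query $x$ until it receives $0$, and then prints $1$.

- If $\tau(x)<1$, this machine prints $1$ almost surely. Then $\rho^w_\tau(1\mid\varepsilon)\ge\frac34$, which requires $\tau(x)=1$.
- If $\tau(x)=1$, it prints nothing. Then $\rho^w_\tau(1\mid\varepsilon)\le\frac14$, which requires $\tau(x)=0$.

Hence no oracle satisfies Definition 3.1. ◇

## 4. Embedded AIXI agents

We now place agents inside the hypothesis class. Let the action and percept sets $\mathcal A$ and $\mathcal E$ be finite, each with at least two elements and a complete prefix-free code. Bit strings are read as alternating actions and percepts. We take the rewards $r(e)\in[0,1]$ and the discount $\gamma\in[0,1)$ to be computable, and write $\rho=\rho^w_\tau$.

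A $k$-step planner optimizes $k$ actions and lets $\rho$ predict its later ones. For $k\in\{1,2,\dots,\infty\}$ and $H\ge1$, its values over $H$ turns are

$$Q^{k,H}(h,a)=\sum_e\rho(e\mid ha)\bigl[(1-\gamma)r(e)+\gamma V^{k-1,H-1}(hae)\bigr],$$

$$V^{k,H}(h)=\max_aQ^{k,H}(h,a),\qquad V^{0,H}(h)=\sum_a\rho(a\mid h)\,Q^{1,H}(h,a),$$

where $V^{\cdot,0}=0$ and $\infty-1=\infty$. All values lie in $[0,1]$, and the weights in each sum total at most $1$. By induction on $H$, extending the horizon beyond $H$ adds between $0$ and $\gamma^H$. So $Q^k:=\lim_HQ^{k,H}$ exists, and

$$0\le Q^k-Q^{k,H}\le\gamma^H. \tag{1}$$

An agent that always maximizes $Q^\infty$ plays an *embedded best response*.

**Theorem 4.1 (Grain of truth; cf. Meulemans et al., 2025, Theorem 5.31).** *Let $\tau$ be a $w$-RUI-oracle, and let $k_t\in\mathbb N_{\ge1}$ and $\epsilon_t>0$ be computable sequences.*

*(a) Some rAPOM, given a history $h$ of $t-1$ turns, prints an action $a$ with $Q^{k_t}(h,a)\ge\max_{a'}Q^{k_t}(h,a')-\epsilon_t$. Its number of calls is computable from $k_t$ and $\epsilon_t$.*

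*(b) Let finitely many such agents interact with an environment implemented by an rAPOM. Then the joint history has law $\lambda^\tau_M$ for some $M\in\mathcal M$, and is thus dominated by $\rho$. The same holds for each agent's personal history if the environment's calls in turn $t$ are bounded by a computable function of $t$, for instance if it makes none.*

*Proof.* See Appendix A.2. ∎

Meulemans et al. (2025) note two costs of the RUI: all agents must share one prior, and planning cannot be exact. Lemma 3.4 accepts any continuous questions, so both costs disappear if we enlarge the query language.

**Theorem 4.2 (Many priors and exact planning).** *Let $w^1,w^2,\dots$ be countably many universal priors, for example all lower semicomputable ones. There is a single oracle $\tau$ with the following properties.*

*(a) For each $j$, it is a $w^j$-RUI-oracle for the encoding $(b,p,h)\mapsto\langle j,b,p,h\rangle$.*

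*(b) For each $j$ and each choice of $\mathcal A$, $\mathcal E$, codes, $r$ and $\gamma$ as above, some rAPOM plays an embedded best response to $\rho^{w^j}_\tau$ with $|\mathcal A|-1$ calls per action.*

*Theorem 4.1(b) holds for these agents, even when their priors differ.*

*Proof.* See Appendix A.3. ∎

## 5. Discussion

### 5.1. The role of the budget

The proof uses the budget only once, to ensure that fixed coins leave finitely many transcripts. The size of the budget and its distribution play no role, and neither does the computability of the prior. Theorem 3.2 therefore holds for any countable class of machines with this finiteness property, provided each finite string is printed by some machine that ignores the oracle.

### 5.2. Limitations and future work

The proof is nonconstructive and says nothing about uniqueness. The oracle of Theorem 4.2 answers more kinds of question than the original one, and all agents must still share it. We have not revisited the results of Meulemans et al. (2025) on equilibria, on reflective oracles, or on functional similarity. We also leave open whether the original queries alone can support exact planning.

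## A. Proofs

### A.1. Proof of Proposition 3.6

Let $f:[0,1]^d\to[0,1]^d$ be continuous. After adding dummy coordinates, we may assume $d=2^n$ and index the coordinates by $\mathcal B^n$. Fix a rational $\epsilon\in(0,1)$. Choose $m$ so that moving the argument by at most $2^{-m}$ moves $f$ by at most $\epsilon$, both in the maximum norm. Let $\tilde f$ be a finite table of dyadic vectors in $[0,1]^d$ that is within $\epsilon$ of $f$ on the grid of mesh $2^{-m}$.

Let $M$ be the following rAPOM. It prints a uniformly random $u\in\mathcal B^n$. With budget $dm$, it then runs the bisection of Remark 3.5 on the next-bit probability of $1$ after each $v\in\mathcal B^n$, which gives a grid point $\hat z$. It prints $1$ with probability $\tilde f(\hat z)_u$ and $0$ otherwise, followed by zeros.

Take a computable universal prior with $w_M\ge1-\epsilon/d$, and a RUI-oracle $\tau$ for it. Write $\rho=\rho^w_\tau$ and $z_v:=\rho(1\mid v)$. Since $\|\hat z-z\|_\infty\le2^{-m}$ almost surely,

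$$d\,\lambda_M^\tau(u)=1,\qquad |d\,\lambda_M^\tau(u1)-f(z)_u|\le2\epsilon .$$

The choice of prior gives $|\rho(s)-\lambda^\tau_M(s)|\le\epsilon/d$ for every string $s$. Using $\rho(u1)=z_u\,\rho(u)$, we get

$$|z_u-f(z)_u|\le z_u\,|1-d\,\rho(u)|+|d\,\rho(u1)-f(z)_u|\le\epsilon+3\epsilon .$$

As $\epsilon\to0$, any accumulation point of these vectors $z$ is a fixed point of $f$. ∎

### A.2. Proof of Theorem 4.1

(a) Compute an $H$ with $\gamma^H\le\epsilon_t/4$. By the chain rule, $Q^{k_t,H}(h,a)$ is an expression built from sums, products and maxima of finitely many one-bit predictions $\rho(b\mid hu)$. The expression is the same for every $h$. As a function of those predictions, it has a computable Lipschitz constant on the unit cube.

Remark 3.5 thus lets the machine evaluate $Q^{k_t,H}(h,a)$ to within $\epsilon_t/4$ for every $a$, with a number of calls known in advance. By (1), each estimate is within $\epsilon_t/2$ of $Q^{k_t}(h,a)$. An action with the largest estimate is therefore $\epsilon_t$-optimal. All calls are made in the first stage.

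(b) Let $M$ simulate the interaction turn by turn, using fresh coins for each simulated run. In each turn it runs the agents and prints their joint action. Their calls are bounded in advance, so they fit into the stage that prints the first bit of that action. It then runs the environment and copies the bits of the joint percept as they appear. Each of these stages inherits the budget of the environment's corresponding stage. Hence $M$ is an rAPOM, and $\rho\ge w_M\lambda_M^\tau$.

For a personal history, run the same simulation but print only the chosen agent's actions and percepts. Each stage makes calls belonging to a single turn, and the extra hypothesis gives a computable budget for a whole turn. ∎

### A.3. Proof of Theorem 4.2

There are countably many specifications $s$, each consisting of an index $j$, alphabets, codes, rewards and a discount. Let $Q^\infty_{s,\tau}$ be the optimal value for $s$ under $\rho^{w^j}_\tau$. Each truncated value is continuous in $\tau$ by Lemma 3.3. By (1), $Q^\infty_{s,\tau}(h,a)$ is a uniform limit of truncated values, so it is continuous too.

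Use disjoint encodings for two kinds of query, and set

$$g_{\langle j,b,p,h\rangle}(\tau):=\rho^{w^j}_\tau(b\mid h)-p,\qquad g_{\langle s,h,a,a'\rangle}(\tau):=Q^\infty_{s,\tau}(h,a)-Q^\infty_{s,\tau}(h,a'),$$

with $g_x:=0$ for all other strings. Lemma 3.4 provides an oracle $\tau$ satisfying (a).

For a query $\langle s,h,a,a'\rangle$, the answer $1$ certifies that $a$ is at least as good as $a'$, and the answer $0$ certifies the reverse. As in Fallenstein et al. (2015, Section 3), the agent scans the actions and keeps the winner of each comparison. After $|\mathcal A|-1$ calls it holds an exact maximizer, which proves (b).

Finally, the proof of Theorem 4.1(b) uses only that the agents' calls are bounded in advance. It therefore applies here, and the resulting machine has positive weight under every $w^j$. ∎
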